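\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\bar{c}}

\title{Profiling and Endogenous Valuation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer can raise his valuation from low to high at a private cost, and a monopolist sees a signal of that cost before she sets her price. For positive costs that have a positive continuous density on an interval and lie below the gain from investing, Nguyen and Tan (2026) characterize the equilibrium payoffs that some signal can generate. We give a short proof of their theorem. Necessity rests on one identity: in a suitable weighted sum of the two payoffs, the interaction between investment and price cancels. Sufficiency rests on a closed-form signal under which the seller's price cuts exactly pay for themselves. Neither step analyzes the Pareto frontier. The same proof shows that the payoff set does not grow when both parties may receive correlated signals before the investment is made.
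\end{abstract}

\section{Introduction}

What a seller knows about her customers affects what they do before they buy. A customer who expects to be singled out for a high price has little reason to make the product more valuable to himself. The welfare effects of profiling thus depend on how investment responds to it.

\citet{NT2026} (hereafter NT) determine these effects in a model where the buyer (he) can covertly raise his valuation from $L$ to $H$, and the seller (she) receives a signal about his cost of doing so. The cost has a positive continuous density on an interval inside $(0,H-L)$. Their Theorem 1 describes every payoff pair that arises in equilibrium under some signal.

NT reach the theorem through the Pareto frontier. They first show that attainability is equivalent to the existence of an investment level meeting two constraints, using an equilibrium with two implicitly defined cutoffs (their Propositions 1 and 3). They then show by perturbation that both constraints bind on the frontier, prove the converse, and order the frontier's endpoints (their Section 3.1 and Lemmas 2 and 3). A further argument fills in the region below the frontier.

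We prove the same theorem, under the same assumptions, with one inequality and one formula. Both use a single cutoff that is read off the seller's payoff: the type $\tau$ such that selling at price $H$ to all types below $\tau$ would earn her that payoff. For the inequality, we weight the buyer's payoff by $H$ and the seller's by $H-L$. The sum splits into a term that involves only the price and a term that involves only investment and its cost. The buyer's option of always investing bounds the first, and the seller's option of always charging $H$ bounds the second. The result is the boundary in Theorem \ref{thm:main}.

The formula, in Proposition \ref{prop:construction}, has the types below $\tau$ invest. It makes the revenue that price cuts bring in from noninvestors equal to the discount they give to investors, so the seller's payoff stays fixed while the buyer's runs from zero to the bound. Boundary and interior points are attained alike. The proof therefore needs no intermediate characterization, no perturbation, no lemmas about the frontier, and no separate treatment of the points below it. NT's two-constraint criterion and the shape of the frontier come out as corollaries. Proposition \ref{prop:correlated} adds that correlated signals received before investment yield no further payoffs.

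\paragraph*{Related Literature.}
The model and Theorem \ref{thm:main} are due to NT, whose proof is the only earlier one we know. We keep several of their ingredients and derive each where it is used: the deviation to price $H$ (their hold-up risk constraint), the comparison with investment by the lowest-cost types, the probability of a low price that leaves a type indifferent, and the check of price recommendations against constant prices. On the frontier, our equilibria belong to the class described in their Online Appendix C. The idea of reweighting payoffs so that the interaction cancels comes from the strategically zero-sum games of \citet{MV1978}, who also study deviations chosen before any signal is seen. Our one-line comparison with the lowest-cost types is the standard proof of the lemma of \citet{NP1933}. The question of which payoffs a seller's information can generate was posed for fixed valuations by \citet{BBM2015}. \citet{Gul2001} studies hold-up with unobservable investment, \citet{Lau2008} and \citet{NT2019} allow signals about the investment itself, and \citet{Ichihashi2025} studies signals about types in a related model of policing. No result from these papers is assumed below.

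\section{Model}\label{sec:model}

The setting is that of NT.

\paragraph{Primitives.}
A seller can supply one unit to a buyer at no cost. Both are risk neutral and have outside option zero. The unit is worth $L>0$ to the buyer, or $H>L$ if he invests. Write $\gamma:=H-L$. Investing costs $c$, which only the buyer knows. Its distribution $F$ has a positive continuous density $f$ on $[\lc,\uc]$, where $0<\lc<\uc<\gamma$.

\paragraph{Profiling.}
A signal structure consists of a finite set of signals and, for each type $c$, a probability $\pi_s(c)$ of each signal $s$. The seller sees the signal and nothing else. Investing has no effect on the signal's distribution.

\paragraph{Timing.}
The signal structure is common knowledge. The buyer learns $c$ and decides whether to sink it. The seller then sees $s$ and posts a price $p\in\{L,H\}$. Trade takes place if $p$ does not exceed the buyer's valuation.

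\paragraph{Equilibrium.}
Both parties may randomize. We call $(u_B,u_S)$ \emph{attainable} if these are the expected payoffs of the buyer and the seller in a Bayes--Nash equilibrium under some signal structure. We call the pair \emph{individually rational} (IR) if $u_B\ge0$ and $u_S\ge L$.

\section{Main Results}

\subsection{Attainable Payoffs}\label{sec:bound}

For $t\in[\lc,\uc]$, let
\[
C(t):=\int_{\lc}^{t}c\,dF,\qquad
R(t):=\frac{L}{\gamma}\int_{t}^{\uc}c\,dF,\qquad
\xi(t):=R(t)-C(t)=\frac{L\,\E[c]-H\,C(t)}{\gamma}.
\]
The function $\xi$ is continuous and strictly decreasing, with $\xi(\uc)<0$.\footnote{NT define $\xi(t)=SW(t)-F(t)H$, where $SW(t):=\int_{\lc}^{t}(H-c)\,dF+R(t)$. This is the same function.}

We start with the bound. Take any equilibrium, with payoffs $(u_B,u_S)$. Let $X$ be the indicator that the buyer invests and $Y$ the indicator that the price is $L$. Then
\begin{equation}\label{eq:payoffs}
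u_B=\E[X(\gamma Y-c)],\qquad u_S=\E[HX+Y(L-HX)].
\end{equation}
With weights $H$ and $\gamma$, the terms in $XY$ cancel:
\begin{equation}\label{eq:identity}
Hu_B+\gamma u_S=L\,\E[\gamma Y]+H\,\E[(\gamma-c)X].
\end{equation}
The buyer could invest never or always, and the seller could always charge $L$ or always charge $H$. None of these deviations is profitable, so
\begin{equation}\label{eq:deviations}
u_B\ge0,\qquad u_B\ge\E[\gamma Y]-\E[c],\qquad u_S\ge L,\qquad u_S\ge H\,\E[X].
\end{equation}
Since $L\le u_S\le H$, we can define $\tau$ by $F(\tau)H=u_S$. Let $X^*$ be the indicator of $c\le\tau$. The last inequality in \eqref{eq:deviations} reads $\E[X]\le\E[X^*]$. Also, $(\tau-c)(X-X^*)\le0$ on both sides of $\tau$. Hence
\[
\E[(\gamma-c)(X-X^*)]\le(\gamma-\tau)\,\E[X-X^*]\le0.
\]
The last term of \eqref{eq:identity} is thus at most $H\,\E[(\gamma-c)X^*]=\gamma u_S-HC(\tau)$. Bounding $\E[\gamma Y]$ by \eqref{eq:deviations}, we get
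\[
Hu_B+\gamma u_S\le L\big(u_B+\E[c]\big)+\gamma u_S-HC(\tau),
\]
which is $u_B\le\xi(\tau)$. Every attainable pair therefore satisfies
\begin{equation}\label{eq:A}\tag{A}
L\le u_S\le H\quad\text{and}\quad 0\le u_B\le\xi(\tau),\qquad\text{where }\tau=F^{-1}(u_S/H).
\end{equation}

This condition is already NT's characterization. To state it in their notation, let $\tau_B^*:=F^{-1}(L/H)$ and $\bar U_S(u_B):=F(\xi^{-1}(u_B))H$.

\begin{thm}[Nguyen and Tan]\label{thm:main}
In the model of Section \ref{sec:model}, the attainable pairs are exactly those satisfying \eqref{eq:A}, or equivalently
\begin{equation}\label{eq:NT}
0\le u_B\le\xi(\tau_B^*)\quad\text{and}\quad L\le u_S\le\bar U_S(u_B).
\end{equation}
\end{thm}

\begin{proof}
We have shown that \eqref{eq:A} is necessary, and Proposition \ref{prop:construction} below shows that it is sufficient. Each of \eqref{eq:A} and \eqref{eq:NT} implies $L\le u_S\le H$ and $0\le u_B\le\xi(\tau_B^*)$. For such pairs $u_B$ is in the range of $\xi$, and by monotonicity
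\[
u_B\le\xi(\tau)\iff\tau\le\xi^{-1}(u_B)\iff u_S\le\bar U_S(u_B).\qedhere
\]
\end{proof}

NT's Propositions 1 and 2 follow from the theorem. We record them here and give the calculations in Appendix \ref{app}.

\begin{cor}\label{cor:AC}
An IR pair is attainable exactly when $SW(t)-u_B\ge u_S\ge F(t)H$ for some $t\in[\lc,\uc]$, where $SW(t)=F(t)H+\xi(t)$.
\end{cor}

\begin{cor}\label{cor:frontier}
We have $\xi(\tau_B^*)>0$, and the Pareto frontier is the graph of $\bar U_S$ over $[0,\xi(\tau_B^*)]$. It is strictly concave and its slope is below $-1$.
\end{cor}

\subsection{Attaining the Payoffs}

Fix a pair satisfying \eqref{eq:A}, with its cutoff $\tau$, and write $C=C(\tau)$ and $R=R(\tau)$. Type $c$ is indifferent about investing when he faces price $L$ with probability $c/\gamma$. We move this probability toward one for the types below $\tau$ and toward zero for the rest. The signals are $L$ and $H$, with $\pi_H=1-\pi_L$ and
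\begin{equation}\label{eq:signal}
\gamma\,\pi_L(c)=
\begin{cases}
c+\alpha(\gamma-c)&\text{if }c\le\tau,\\
\beta c&\text{if }c>\tau,
\end{cases}
\qquad
\alpha:=\frac{u_B}{\gamma F(\tau)-C},\qquad
\beta:=\frac{C+u_B}{R}.
\end{equation}

\begin{prop}\label{prop:construction}
If $(u_B,u_S)$ satisfies \eqref{eq:A}, then \eqref{eq:signal} defines a signal structure. It has an equilibrium with payoffs $(u_B,u_S)$ in which exactly the types $c\le\tau$ invest and the price equals the signal.
\end{prop}

\subsubsection*{Proof of Proposition \ref{prop:construction}.}
\begin{proof}
Because $F(\tau)\ge L/H>0$ and $0<c<\gamma$, we have $0<C<\gamma F(\tau)$. Moreover,
\[
C\le C+u_B\le R\le L\big(1-F(\tau)\big)\le\gamma F(\tau).
\]
The four inequalities use, in order, $u_B\ge0$, $u_B\le\xi(\tau)$, $c<\gamma$, and $L\le F(\tau)H$. So $\alpha$ and $\beta$ are well defined and lie in $[0,1]$, and $\pi_L(c)$ is a probability.

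\medskip
\textbf{The buyer.} Not investing yields zero. Investing yields $\gamma\pi_L(c)-c$, which is $\alpha(\gamma-c)\ge0$ for $c\le\tau$ and $(\beta-1)c\le0$ for $c>\tau$. His strategy is thus optimal, and his payoff is $\alpha(\gamma F(\tau)-C)=u_B$.

\medskip
\textbf{The seller.} Always charging $H$ earns $F(\tau)H=u_S$. Let $g_s$ be the change in her ex ante payoff from cutting the price to $L$ after signal $s$. A cut gains $L$ from a noninvestor and loses $\gamma$ from an investor, so
\[
g_L=L\int_{\tau}^{\uc}\pi_L\,dF-\gamma\int_{\lc}^{\tau}\pi_L\,dF=\beta R-(C+u_B)=0.
\]
Cutting after both signals earns $L$, so $g_H=g_L+g_H=L-u_S\le0$. Cutting only after signal $L$ is therefore optimal, and it earns $u_S$.
\end{proof}

The construction gives $\xi=R-C$ a simple meaning. Investors need an expected discount of $C$ to recover their costs. Noninvestors can supply at most $R$ in revenue before low prices become frequent enough to tempt them to invest. When price cuts must pay for themselves, the buyer can be given any amount up to the difference.

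\section{Correlated Information}

The bound in Section \ref{sec:bound} uses no type-by-type incentive constraint, and it does not require $X$ and $Y$ to be independent given $c$. It therefore covers a larger class of games. Keep the primitives of Section \ref{sec:model}, and let a \emph{two-sided signal structure} draw a pair of signals from an arbitrary distribution conditional on $c$, before the investment decision. The buyer sees only the first signal and the seller only the second. For example, the buyer may be unsure of his cost, or may know something about how he has been profiled.

\begin{prop}\label{prop:correlated}
A pair $(u_B,u_S)$ arises in a Bayes--Nash equilibrium under some two-sided signal structure if and only if it satisfies \eqref{eq:A}.
\end{prop}

\begin{proof}
Payoffs are still given by \eqref{eq:payoffs}. A party who switches to a constant action does not change the joint distribution of $c$ and the other party's action, so \eqref{eq:deviations} still holds. The derivation of \eqref{eq:A} used nothing else about the equilibrium. Conversely, \eqref{eq:signal} is a two-sided structure in which the buyer's signal is $c$.
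\end{proof}

\section{Concluding Remarks}

NT's payoff set is determined by four deviations, each to a constant action. A weighted sum of payoffs turns them into the boundary of the set, and a signal with one cutoff attains every point on or inside that boundary. The argument needs the seller's signal to be unaffected by investment. If she could monitor the buyer's action, a switch to always investing would change the prices he faces, and the second inequality in \eqref{eq:deviations} could fail. We have also kept to the binary investment of NT's main theorem and have not revisited their extension to several investment options.

\appendix
\section{Appendix: Omitted Proofs}\label{app}

Neither proof below is needed for Theorem \ref{thm:main}.

\subsection*{Proof of Corollary \ref{cor:AC}}
\begin{proof}
If \eqref{eq:A} holds, take $t=\tau$. For the converse, note that
\[
SW(t)=\frac{L}{\gamma}\E[c]+\frac{H}{\gamma}\int_{\lc}^{t}(\gamma-c)\,dF
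\]
is increasing, with $SW(\uc)=H-\E[c]$. If an IR pair satisfies the two inequalities at $t$, then $L\le u_S\le H$ and $t\le\tau=F^{-1}(u_S/H)$. Hence $u_B\le SW(\tau)-u_S=\xi(\tau)$, and \eqref{eq:A} holds.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:frontier}}
\begin{proof}
Since $F(\tau_B^*)=L/H$ and $1-F(\tau_B^*)=\gamma/H$,
\[
\xi(\tau_B^*)=\frac{L}{H}\Big(\E[c\mid c>\tau_B^*]-\E[c\mid c\le\tau_B^*]\Big)>0.
\]
The function $\bar U_S$ is strictly decreasing and equals $L$ at $\xi(\tau_B^*)$, so by \eqref{eq:NT} its graph is the frontier. As $\xi'(t)=-(H/\gamma)\,t f(t)$, its slope is $\bar U_S'(u_B)=-\gamma/\xi^{-1}(u_B)$. This is below $-1$ because $0<\xi^{-1}(u_B)<\gamma$, and it is strictly decreasing because $\xi^{-1}$ is.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bergemann et~al.(2015)]{BBM2015}
Bergemann, D., B. Brooks, and S. Morris (2015). ``The Limits of Price Discrimination.'' \emph{American Economic Review} 105, 921--957.

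\bibitem[Gul(2001)]{Gul2001}
Gul, F. (2001). ``Unobservable Investment and the Hold-Up Problem.'' \emph{Econometrica} 69, 343--376.

\bibitem[Ichihashi(2025)]{Ichihashi2025}
Ichihashi, S. (2025). ``Information and Policing.'' \emph{Journal of Economic Theory}, article 105992.

\bibitem[Lau(2008)]{Lau2008}
Lau, S. (2008). ``Information and Bargaining in the Hold-Up Problem.'' \emph{RAND Journal of Economics} 39, 266--282.

\bibitem[Moulin and Vial(1978)]{MV1978}
Moulin, H., and J.-P. Vial (1978). ``Strategically Zero-Sum Games: The Class of Games Whose Completely Mixed Equilibria Cannot Be Improved Upon.'' \emph{International Journal of Game Theory} 7, 201--221.

\bibitem[Neyman and Pearson(1933)]{NP1933}
Neyman, J., and E. S. Pearson (1933). ``On the Problem of the Most Efficient Tests of Statistical Hypotheses.'' \emph{Philosophical Transactions of the Royal Society A} 231, 289--337.

\bibitem[Nguyen and Tan(2019)]{NT2019}
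Nguyen, A., and T. Y. Tan (2019). ``Information Control in the Hold-Up Problem.'' \emph{RAND Journal of Economics} 50, 768--786.

\bibitem[Nguyen and Tan(2026)]{NT2026}
Nguyen, A., and T. Y. Tan (2026). ``Profiling and Endogenous Valuation.'' arXiv:2607.19558.

\end{thebibliography}

\end{document}
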